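# A short proof of the universal consistency of a kernel estimate of a conditional density

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the kernel estimate of a conditional density when several responses are available for each observed covariate. Bott and Kohler (2017) showed that its expected average $L_1$-error tends to zero for every distribution having a conditional density. We give a short, self-contained proof of this theorem, based on one covering bound and one pointwise inequality. The proof does not need their assumption that the individual sample sizes are comparable. We also extend the theorem to integrable kernels of arbitrary sign, as they conjectured, and show that for vanishing bandwidths our condition on the sample sizes is necessary.

**Keywords** Conditional density estimation · Kernel estimate · $L_1$-error · Universal consistency

## 1 Introduction

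The kernel density estimate of Rosenblatt (1956) and Parzen (1962) converges in $L_1$ without any assumption on the density. For $n$ real observations it is enough that the bandwidth satisfies $h_n\to0$ and $nh_n\to\infty$ (Devroye 1983). It is natural to ask for a similar result for the conditional density $f(\cdot,x)$ of a real response $Y$, given the value $x$ of an $\mathbb R^d$-valued covariate $X$.

Kernel estimates of conditional densities go back to Rosenblatt (1969). Hooker (2016) proved their almost sure $L_1$-convergence under smoothness assumptions. Györfi and Kohler (2007) obtained universal consistency for a partitioning estimate, and Angelim and Leite (2026) studied data-dependent partitions. Dombry et al. (2023) proved universal consistency of local averaging estimates of conditional distributions in Wasserstein distance.

We work in the setting of Bott and Kohler (2017). There are $N_n$ covariates, and the covariate $X_i$ comes with $l_{i,n}$ responses $Y^{(i)}_1,\dots,Y^{(i)}_{l_{i,n}}$. For a kernel $K$ and bandwidths $h_n,H_n>0$, their estimate pools all responses whose covariate lies within distance $H_n$ of $x$:

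$$
f_n(y,x)=\frac{\sum_{i=1}^{N_n}\mathbb 1_{\{\|x-X_i\|\le H_n\}}\sum_{k=1}^{l_{i,n}}K\Big(\frac{y-Y_k^{(i)}}{h_n}\Big)}{h_n\sum_{i=1}^{N_n}l_{i,n}\,\mathbb 1_{\{\|x-X_i\|\le H_n\}}},\tag{1}
$$

with $0/0=0$. Let $\mu$ be the distribution of $X$. Their Theorem 1 states that

$$
\mathbf E\iint|f_n(y,x)-f(y,x)|\,\mathrm dy\,\mu(\mathrm dx)\to0\quad(n\to\infty)\tag{2}
$$

for all $\mu$ and $f$, provided $K$ is a square integrable density and

- **(A1)** $h_n\to0$, $H_n\to0$ and $N_nH_n^d\to\infty$,
- **(A2)** $N_nH_n^d\,h_n\min_i l_{i,n}\to\infty$,
- **(A3)** $\limsup_{n\to\infty}\,\max_i l_{i,n}/\min_i l_{i,n}<\infty$.

Their proof, part of which they attribute to Devroye, is the only one we know of. It truncates both variables and splits the remaining error into four terms. To bound these it draws on an inverse moment inequality for the binomial distribution and on several parts of the consistency proof for kernel regression (Györfi et al. 2002, Lemma 4.1 and Theorem 5.1). It also uses the $L_1$-convergence of approximate identities (Devroye and Györfi 1985) and Proposition 1 of Stone (1977).

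Our proof invokes none of these results. Two observations make it short.

1. We approximate $f$ once, in both variables together, by a continuous function. Then $f-f_n$ is a sum of terms that are small in $L_1$, in $L_2$ or uniformly, and a single pointwise inequality for $(f-f_n)_+$ handles them all. The two smoothing operations need no separate convergence theorems.
2. Once a covariate lies in the window around $x$, its weight does not depend on its position. Since the weights sum to at most one, this bounds them on average without any moment computation, and (A3) becomes unnecessary.

The other ingredients are classical, and we prove them where they are used. Covering bounds like (3) below are standard for window estimates; see Devroye and Wagner (1980), Spiegelman and Sacks (1980), Devroye and Krzyżak (1989) and Györfi et al. (2002, Chapter 5). Inequality (6) is the first condition of Stone (1977), and combining it with continuous approximation is his idea. For equal weights, conditioning arguments close to our proof of (6) appear in Devroye (1981) and Györfi et al. (2002). Like Bott and Kohler, we use Scheffé's identity and a variance bound conditional on the covariates. Passing from convergence in probability to $L_1$-convergence by Scheffé's argument goes back to Glick (1974).

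Besides Fubini's theorem and dominated convergence, we quote one fact from measure theory. If $\nu$ is a Borel measure on a Euclidean space that is finite on compact sets, then the continuous functions with compact support are dense in $L_1(\nu)$ (Rudin 1987, Theorems 2.18 and 3.14).

We write $S_r(x)$ for the closed Euclidean ball with center $x$ and radius $r$, $t_+$ for $\max\{t,0\}$, and $\|K\|_q$ for the norm of $K$ in $L_q(\mathbb R)$.

Section 2 states the results, and Sect. 3 contains the proofs.

## 2 Main results

Let $\mu$ be a probability measure on $\mathbb R^d$. Let $f:\mathbb R\times\mathbb R^d\to[0,\infty)$ be measurable, with $\int f(y,x)\,\mathrm dy=1$ for every $x$. The positive integers $N_n$ and $l_{i,n}$ and the bandwidths are deterministic. The covariates $X_1,\dots,X_{N_n}$ are independent with distribution $\mu$. Given the covariates, the responses are independent and $Y_k^{(i)}$ has density $f(\cdot,X_i)$. Put

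$$
s_n=\sum_{i=1}^{N_n}\min\{1,h_nl_{i,n}\}.
$$

**Theorem 1** *Let $K$ be a square integrable density, and suppose that*

- **(B1)** $h_n\to0$ *and* $H_n\to0$,
- **(B2)** $H_n^d\,s_n\to\infty$.

*Then the estimate* (1) *satisfies* (2) *for all $\mu$ and $f$.*

This contains the theorem of Bott and Kohler.

**Corollary 1** *If $K$ is a square integrable density, then* (A1) *and* (A2) *imply* (2) *for all $\mu$ and $f$, whether or not* (A3) *holds.*

*Proof* We have $H_n^ds_n\ge\min\{N_nH_n^d,\ N_nH_n^dh_n\min_il_{i,n}\}\to\infty$, so Theorem 1 applies. □

**Remark 1** Condition (B2) allows very unbalanced samples. Take $N_n=2n$, $h_n=1/n$ and $H_n^d=n^{-1/2}$, and let half of the samples have size $1$ and half have size $n$. Then (A2) and (A3) both fail, while $H_n^ds_n\ge\sqrt n$.

The next result is a supplement and plays no part in the proof of Theorem 1.

**Theorem 2** *Let $K:\mathbb R\to\mathbb R$ be integrable with $\int K(u)\,\mathrm du=1$, and assume* (B1). *Then* (2) *holds for all $\mu$ and $f$ if and only if* (B2) *holds.*

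**Remark 2** The sufficiency part proves the conjecture in Remark 3 of Bott and Kohler (2017). Since $s_n\le\min\{N_n,\ N_nh_n\max_il_{i,n}\}$, the necessity part shows that, under (B1) and (A3), universal consistency requires both $N_nH_n^d\to\infty$ and (A2).

## 3 Proofs

We drop the index $n$ from $N_n$, $l_{i,n}$, $h_n$, $H_n$ and $s_n$. Let $X$ have distribution $\mu$ and be independent of the data, so that the error in (2) equals $\mathbf E\int|f_n(y,X)-f(y,X)|\,\mathrm dy$. Set

$$
p(x)=\mu(S_H(x)),\qquad I_i=\mathbb 1_{\{\|X-X_i\|\le H\}},\qquad L=\sum_{i=1}^Nl_iI_i,\qquad W_i=\frac{l_iI_i}{L}.
$$

Thus $L$ is the number of responses used by $f_n(\cdot,X)$. The weights $W_i$ sum to one if $L>0$, and they vanish otherwise.

### 3.1 Proof of Theorem 1

*Step 1: The window.* A ball $S_R(z)$ can be covered by $\lceil2\sqrt d\,R/H\rceil^d$ cubes of diameter $H$. On such a cube $Q$ we have $p\ge\mu(Q)$, so $\int_Q\mu(\mathrm dx)/p(x)\le1$. Hence

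$$
\int_{S_R(z)}\frac{\mu(\mathrm dx)}{p(x)}\le\big\lceil2\sqrt d\,R/H\big\rceil^d\qquad(z\in\mathbb R^d,\ R>0).\tag{3}
$$

In particular, $p(X)>0$ almost surely. We apply (3) twice.

First, given $X$, the $I_i$ are independent Bernoulli variables with mean $p(X)$. Since $1-e^{-t}\ge\min\{1,t\}/2$ for $t\ge0$,

$$
\mathbf E\{e^{-hL}\mid X\}=\prod_{i=1}^N\big(1-p(X)(1-e^{-hl_i})\big)\le e^{-s\,p(X)/2}\le\frac2{s\,p(X)}.\tag{4}
$$

By (3), $\mathbf Ee^{-hL}\le\mathbf P\{\|X\|>R\}+2\lceil2\sqrt d\,R/H\rceil^d/s$. The last term tends to zero by (B1) and (B2), and $R$ is arbitrary. Therefore, for every $t>0$,

$$
\mathbf P\{hL\le t\}\le e^t\,\mathbf Ee^{-hL}\to0.\tag{5}
$$

Second, write $W_i=I_iV_i$ with $V_i=l_i/(l_i+\sum_{j\ne i}l_jI_j)$. Given $X$, the factor $V_i$ is independent of $X_i$. So for measurable $\varphi\ge0$,

$$
\mathbf E\Big\{\sum_iW_i\varphi(X_i)\Bigm|X\Big\}=\mathbf E\Big\{\sum_iV_i\Bigm|X\Big\}\cdot\int_{S_H(X)}\varphi\,\mathrm d\mu .
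$$

Taking $\varphi=1$ shows that the first factor on the right is at most $1/p(X)$. Fubini's theorem and (3) with $R=H$ now give, with $c_d=\lceil2\sqrt d\,\rceil^d$,

$$
\mathbf E\sum_iW_i\varphi(X_i)\le\int\varphi(z)\int_{S_H(z)}\frac{\mu(\mathrm dx)}{p(x)}\,\mu(\mathrm dz)\le c_d\int\varphi\,\mathrm d\mu.\tag{6}
$$

*Step 2: Mean and variance.* For a function $g$ on $\mathbb R\times\mathbb R^d$ put

$$
Tg(y)=\sum_iW_i\int K(u)\,g(y-hu,X_i)\,\mathrm du .
$$

Condition on $\mathcal F=\sigma(X,X_1,\dots,X_N)$ and suppose $L>0$. Then $f_n(y,X)$ has mean $Tf(y)$, and it is the average of $L$ independent terms $h^{-1}K((y-Y_k^{(i)})/h)$. The square of each term has integral $\|K\|_2^2/h$ with respect to $y$. Bounding variances by second moments, we get

$$
\mathbf E\Big\{\int\big(f_n(y,X)-Tf(y)\big)^2\,\mathrm dy\Bigm|\mathcal F\Big\}\le\frac{\|K\|_2^2}{hL}\qquad\text{on }\{L>0\}.\tag{7}
$$

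*Step 3: A pointwise inequality.* Fix $\varepsilon>0$ and let $A=\{hL>\varepsilon^{-2}\}\in\mathcal F$. Choose a continuous $g$ with compact support such that $\iint|f-g|\,\mathrm dy\,\mathrm d\mu\le\varepsilon$. Its modulus of continuity $\omega$ is bounded, and $\omega(t)\to0$ as $t\to0$. On $A$ the weights sum to one and vanish unless $\|X_i-X\|\le H$. Hence on $A$,

$$
\sup_y|Tg(y)-g(y,X)|\le\int K(u)\,\omega(h|u|+H)\,\mathrm du .
$$

The right-hand side is deterministic and tends to zero by (B1) and dominated convergence. Take $n$ so large that it is at most $\varepsilon$.

We now omit the arguments $y$ and $X$. Since $t\le\varepsilon+t^2/\varepsilon$ for all real $t$, we have on $A$, for almost all $y$,

$$
\begin{aligned}
f-f_n&=(f-g)+(g-Tg)+T(g-f)+(Tf-f_n)\\
&\le2\varepsilon+|f-g|+T|f-g|+(f_n-Tf)^2/\varepsilon .
\end{aligned}
$$

Also $f-f_n\le f$, because $f_n\ge0$. Together these give

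$$
(f-f_n)_+\le\min\{f,2\varepsilon\}+|f-g|+T|f-g|+(f_n-Tf)^2/\varepsilon.\tag{8}
$$

Integrate (8) over $y$ and take the expectation on $A$. The last three terms contribute at most

- $\varepsilon$, by the choice of $g$;
- $c_d\,\varepsilon$, by (6) with $\varphi(x)=\int|f(y,x)-g(y,x)|\,\mathrm dy$, because $\int T|f-g|\,\mathrm dy=\sum_iW_i\varphi(X_i)$;
- $\|K\|_2^2\,\varepsilon$, by (7) and the definition of $A$.

On $A$ both $f$ and $f_n$ integrate to one in $y$, which gives Scheffé's identity $\int|f_n-f|\,\mathrm dy=2\int(f-f_n)_+\,\mathrm dy$. Off $A$ we have $\int|f_n-f|\,\mathrm dy\le2$. Consequently

$$
\frac12\,\mathbf E\int|f_n-f|\,\mathrm dy\le\mathbf P(A^c)+\iint\min\{f,2\varepsilon\}\,\mathrm dy\,\mathrm d\mu+\big(1+c_d+\|K\|_2^2\big)\varepsilon .
$$

By (5), $\mathbf P(A^c)\to0$ as $n\to\infty$. The other two terms do not depend on $n$. They tend to zero as $\varepsilon\to0$, the integral by dominated convergence with majorant $f$. This proves (2). □

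### 3.2 Proof of Theorem 2

Both parts adapt devices from ordinary density estimation: approximating the kernel in $L_1$, and looking at the region that is far from all observations (cf. Devroye 1983; Devroye and Lugosi 2001).

*Sufficiency.* For any integrable $J:\mathbb R\to\mathbb R$ let $f_n^J$ be the estimate (1) with kernel $J$, and put

$$
\Delta(J)=\limsup_{n\to\infty}\mathbf E\int\Big|f_n^J(y,X)-f(y,X)\int J(u)\,\mathrm du\Big|\,\mathrm dy .
$$

The map $J\mapsto f_n^J$ is linear, and $\int|f_n^J(y,X)|\,\mathrm dy\le\|J\|_1$. So $\Delta$ is a seminorm with $\Delta(J)\le2\|J\|_1$. By Theorem 1 it vanishes on the square integrable densities, and hence on their linear span $L_1(\mathbb R)\cap L_2(\mathbb R)$. This span is dense in $L_1(\mathbb R)$, so $\Delta(K)=0$.

*Necessity.* Suppose that (B2) fails. Pass to a subsequence on which $H^ds\le C$ for some finite $C$ and $(2H)^d\le1/2$. Let $\mu$ be uniform on $[0,1]^d$, so that $p\le(2H)^d$. We have $1-e^{-v}\le\min\{1,v\}$ for $v\ge0$, and $1-v\ge e^{-2v}$ for $0\le v\le1/2$. The equality in (4) therefore yields

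$$
\mathbf Ee^{-hL}\ge\exp\big(-2(2H)^ds\big)\ge\exp(-2^{d+1}C)=:2\delta .
$$

With $t=\log(1/\delta)$ we also have $\mathbf Ee^{-hL}\le\mathbf P\{hL\le t\}+\delta$. Hence $\mathbf P\{hL\le t\}\ge\delta$, whatever $f$ is.

Choose $a>0$ with $\int_{|u|>a}|K(u)|\,\mathrm du\le1/4$, and let $f(\cdot,x)$ be the uniform density on $[0,8at]$ for every $x$. Let $U$ be the union of the $L$ intervals $[Y_k^{(i)}-ah,\,Y_k^{(i)}+ah]$ with $I_i=1$. If $hL\le t$, then $U$ has Lebesgue measure at most $2at$, and so

$$
\int|f_n(y,X)-f(y,X)|\,\mathrm dy\ge\int_{U^c}f(y,X)\,\mathrm dy-\int_{U^c}|f_n(y,X)|\,\mathrm dy\ge\frac34-\frac14=\frac12 .
$$

The expected error is thus at least $\delta/2$ along the subsequence, and (2) fails. □

## References

Angelim, F., Leite, A. (2026). Partition Tree: Conditional density estimation over general outcome spaces. arXiv:2602.04042.

Bott, A.-K., Kohler, M. (2017). Nonparametric estimation of a conditional density. *Annals of the Institute of Statistical Mathematics*, *69*, 189–214.

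Devroye, L. (1981). On the almost everywhere convergence of nonparametric regression function estimates. *Annals of Statistics*, *9*, 1310–1319.

Devroye, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Annals of Statistics*, *11*, 896–904.

Devroye, L., Györfi, L. (1985). *Nonparametric density estimation: The $L_1$ view*. New York: Wiley.

Devroye, L., Krzyżak, A. (1989). An equivalence theorem for $L_1$ convergence of the kernel regression estimate. *Journal of Statistical Planning and Inference*, *23*, 71–82.

Devroye, L., Lugosi, G. (2001). *Combinatorial methods in density estimation*. New York: Springer.

Devroye, L., Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Annals of Statistics*, *8*, 231–239.

Dombry, C., Modeste, T., Pic, R. (2023). Stone's theorem for distributional regression in Wasserstein distance. arXiv:2302.00975.

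Glick, N. (1974). Consistency conditions for probability estimators and integrals of density estimators. *Utilitas Mathematica*, *6*, 61–74.

Györfi, L., Kohler, M. (2007). Nonparametric estimation of conditional distributions. *IEEE Transactions on Information Theory*, *53*, 1872–1879.

Györfi, L., Kohler, M., Krzyżak, A., Walk, H. (2002). *A distribution-free theory of nonparametric regression*. New York: Springer.

Hooker, G. (2016). Consistency, efficiency and robustness of conditional disparity methods. *Bernoulli*, *22*, 857–900.

Parzen, E. (1962). On estimation of a probability density function and mode. *Annals of Mathematical Statistics*, *33*, 1065–1076.

Rosenblatt, M. (1956). Remarks on some nonparametric estimates of a density function. *Annals of Mathematical Statistics*, *27*, 832–837.

Rosenblatt, M. (1969). Conditional probability density and regression estimators. In P. R. Krishnaiah (Ed.), *Multivariate analysis II* (pp. 25–31). New York: Academic Press.

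Rudin, W. (1987). *Real and complex analysis* (3rd ed.). New York: McGraw-Hill.

Spiegelman, C., Sacks, J. (1980). Consistent window estimation in nonparametric regression. *Annals of Statistics*, *8*, 240–246.

Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics*, *5*, 595–645.
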